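# How many imputation models does double robustness need? Sharp bounds for completely missing covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

When $p$ covariates are recorded in a source population but never in the target population, Zhao and Wang (2026) estimate a target linear regression doubly robustly, using a density ratio model and models for $p(p+3)/2$ conditional moments. We determine how many imputation models any estimator needs, for linear and generalised linear working regressions. An imputation model may describe any continuous scalar feature of the conditional law of the missing covariates, chosen in advance. We assume fixed dimensions, covariates in $[-1,1]$, at least one observed covariate besides the intercept, and overlap. The nuisance functions need not be smooth.

For linear regression, $p(p+3)/2$ is the exact minimum. Among analytic inverse links with positive derivative, a fixed number gives $n^{1/2}$-consistency only for polynomials. For logistic regression, let the two sample sizes be of order $n$ and let the coefficients of the missing covariates have $\ell_1$ norm at most $b$. The number needed for $n^{1/2}$-consistency, uniformly under every choice of regularity constants, is then asymptotic to $\{\log n/(2\tau(b))\}^p/p!$, where $\tau(b)$ is an explicit ratio of elliptic integrals. Power moments of a fixed transformation of the covariates attain it. For Poisson regression, the corresponding number is asymptotic to $\{\log n/(2\log\log n)\}^p/p!$.

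## 1 Introduction

An analyst working with a large cohort may find that a covariate of interest, such as a polygenic risk score, was never measured there. If a second study recorded it together with the outcome and the other covariates, the two studies can be combined. Zhao and Wang (2026) do so under a sub-population shift assumption, which says that the conditional law of the missing covariates $X$, given the outcome $Y$ and the observed covariates $Z$, is common to both populations. Their estimator for linear regression is $n^{1/2}$-consistent if either a density ratio model is correct, or the models for $\mathbb E(X\mid Y,Z)$ and $\mathbb E(XX^\top\mid Y,Z)$ are correct.

The appeal of this result is that the imputation requirement is a finite list that does not involve the regression parameter. General theory for missing regressors and auxiliary samples instead imputes the estimating function itself (Robins et al., 1994; Chen et al., 2008). Localisation avoids the dependence on the parameter, but it needs a consistent initial estimator (Kallus et al., 2024).

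Zhao and Wang leave generalised linear models open. Zhao and Deng (2026) have since treated them, with theorems whose imputation condition is correctness of the entire conditional density. They remark that low-order moments are generally insufficient. Both papers prove sufficiency, which does not show whether another estimator could succeed with fewer, or better chosen, imputation models.

Existing lower bounds answer other questions. Robins and Ritov (1997) show that uniformly consistent estimation fails when neither nuisance function is restricted. Structure-agnostic bounds show that a product of nuisance errors is unavoidable (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). Ray Choudhury et al. (2026) give minimax rates for logistic regression with covariates missing completely at random. Our question is how much of the product bias remains when $k$ features of the conditional law are exactly right.

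We answer it for working regressions with bounded covariates and fixed dimensions, without smoothness assumptions on the nuisance functions. There are three contributions.

1. We show that the imputation requirement of Zhao and Wang cannot be shortened. With fewer than $p(p+3)/2$ continuous features, whether moments, quantiles or any others, no estimator is uniformly consistent. Every estimator also fails to be $n^{1/2}$-consistent at some fixed law. For a nonpolynomial analytic inverse link, the same holds for every finite number of features.

2. We find the number of features required for logistic and Poisson regression, including the leading constant, for every fixed $p$. The orders are $(\log n)^p$ and $(\log n/\log\log n)^p$. The lower bounds hold for all estimators once the regularity constant of the model is large enough.

3. We construct features that attain these bounds. For logistic regression they are power moments of a conformal transformation of $X$. Correctness of the whole conditional density can thus be replaced by polylogarithmically many moment conditions that do not involve the regression parameter.

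Section 2 formulates the problem and gives the construction. Section 3 states the bounds, and Section 4 discusses their scope. All proofs are in Appendix A1.

## 2 Methodology

### 2.1 Problem statement

Let $X\in\mathcal X=[-1,1]^p$ and $Z=(1,Z_2,\ldots,Z_q)^\top$, where $q\ge2$ and $|Z_l|\le1$. Write $W=(Y,Z)$. We observe $n$ independent copies of $(X,W)$ from the source law $P_1$ and, independently, $N$ independent copies of $W$ from the target law $P_0$. Expectations under these laws are $\mathbb E_1$ and $\mathbb E_0$. The sub-population shift assumption is

$$P_s(dx,dw)=G_w(dx)\,P_s(dw),\qquad s=0,1,\tag{1}$$

for one conditional law $G_w$. Let $\mathrm w$ denote the target-to-source density ratio of $W$.

The inverse link $g$ is real analytic on $\mathbb R$, with $g'>0$. The outcome takes values in a Borel set $\mathcal Y$ with $\inf\mathcal Y<g(u)<\sup\mathcal Y$ for all $u$. The main examples are:

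- linear regression, with $g(u)=u$ and $\mathcal Y=\mathbb R$;
- logistic regression, with $g(u)=1/(1+e^{-u})$ and $\mathcal Y=\{0,1\}$;
- Poisson regression, with $g(u)=e^u$ and $\mathcal Y=\{0,1,2,\ldots\}$.

The parameter $\vartheta_0=(\beta_0^\top,\theta_0^\top)^\top$ is the root of

$$U(\vartheta)=\mathbb E_0\,\phi(X,W;\vartheta),\qquad \phi(x,w;\vartheta)=(x^\top,z^\top)^\top\{y-g(x^\top\beta+z^\top\theta)\}.\tag{2}$$

As in Zhao and Wang (2026) and Zhao and Deng (2026), the regression is a working model and need not describe $\mathbb E_0(Y\mid X,Z)$.

### 2.2 Counting imputation models

The analyst has a working density ratio $\omega(w)$ and a working conditional law $Q_w$ on $\mathcal X$.

A *summary of size $k$* is a map $\Lambda$ that assigns a vector $\Lambda(G,w)\in\mathbb R^k$ to each law $G$ on $\mathcal X$ and each $w$. It must be measurable in $w$. For each $w$, it must be continuous on the laws with positive continuous densities, in the uniform norm of the density. Without some continuity requirement, one real number could encode the whole law.

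Conditional means of bounded functions $h(X,W)$, conditional cumulants and conditional quantiles of the coordinates are all summaries. A summary may depend on the sample sizes, but not on the data.

We call $Q$ *$\Lambda$-correct* if

$$\Lambda(Q_w,w)=\Lambda(G_w,w)\quad\text{for }P_1\text{-almost every }w.\tag{3}$$

Each coordinate of (3) counts as one imputation model.

If $V$ is a space of continuous functions on $\mathcal X$ with basis $1,h_1,\ldots,h_k$, let $\Lambda_V(G,w)=(\int h_j\,dG)_{j\le k}$. Write $V_m$ for the polynomials of total degree at most $m$. The imputation condition of Zhao and Wang is (3) with $\Lambda=\Lambda_{V_2}$, which has size $p(p+3)/2$.

### 2.3 The proposed moments and the estimator

For polynomial inverse links and for Poisson regression we use ordinary power moments.

For logistic regression we first transform the covariates. Suppose that $\|\beta_0\|_1\le b$, so that the missing covariates change the linear predictor by at most $b$. Put $\kappa=\tanh^2(b/4)$ and

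$$\mathsf F(v,\kappa)=\int_0^v\frac{du}{\sqrt{(1-u^2)(1-\kappa^2u^2)}},\qquad K(\kappa)=\mathsf F(1,\kappa).$$

Define

$$\tau(b)=\frac{\pi K(\sqrt{1-\kappa^2})}{4K(\kappa)},\qquad \Gamma_b(x)=\sin\left[\frac{\pi}{2K(\kappa)}\,\mathsf F\left\{\frac{\tanh(bx/4)}{\tanh(b/4)},\kappa\right\}\right].\tag{4}$$

The function $\Gamma_b$ is an increasing bijection of $[-1,1]$. Let $V_m^b$ be the polynomials of total degree at most $m$ in $\Gamma_b(x_1),\ldots,\Gamma_b(x_p)$. The proposed summary is $\Lambda_{V_m^b}$, of size $\binom{m+p}{p}-1$. The inverse of $\Gamma_b$ is the ellipse-to-strip map that Hale and Trefethen (2008) use for numerical integration.

The usual augmented estimating function, as in Zhao and Deng (2026), attains all our upper bounds. With $\psi_Q(w;\vartheta)=\int\phi(x,w;\vartheta)\,Q_w(dx)$, and with the source observations listed first, it is

$$\widehat U(\vartheta)=\frac1n\sum_{i=1}^n\omega(W_i)\{\phi(X_i,W_i;\vartheta)-\psi_Q(W_i;\vartheta)\}+\frac1N\sum_{i=n+1}^{n+N}\psi_Q(W_i;\vartheta).\tag{5}$$

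Let $\widehat\vartheta_{\rm DR}$ be a measurable minimiser of $\|\widehat U(\vartheta)\|_2$ over the parameter set $\Theta_L$ defined in Section 3.

### 2.4 Comparison with existing results

Table 1 lists what must be correct when the density ratio model is wrong.

**Table 1.** Imputation requirements for $n^{1/2}$-consistency. The last column refers to the model of Section 3 with $n\asymp N$ and $\epsilon_1=\epsilon_2=1$.

| Regression | Known sufficient condition | Minimal number of imputation models |
|---|---|---|
| Linear | First two moments (Zhao and Wang, 2026) | $p(p+3)/2$ |
| Logistic | Conditional density (Zhao and Deng, 2026) | $\sim\{\log n/(2\tau(b))\}^p/p!$ |
| Poisson | Conditional density (Zhao and Deng, 2026) | $\sim\{\log n/(2\log\log n)\}^p/p!$ |

Several ingredients of the proofs have precedents. Huggins et al. (2017) approximate generalised linear likelihoods by polynomials in order to compress data. Mixtures of random-sign perturbations are used by Robins and Ritov (1997) and Robins et al. (2009). DeVore et al. (1989) apply the Borsuk–Ulam theorem to continuous encodings.

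The shape of the logistic exponent is familiar from widths of the full unit ball of holomorphic functions (Bandtlow and Nivoche, 2022). Logistic scores form a finite-dimensional family within a multiple of such a ball, so those lower bounds do not apply to them. Appendix A1.5 shows that this family nevertheless has the same exponent in the limit of a large intercept range.

## 3 Theoretical properties

The quantities $p,q,g,\mathcal Y$ and $b>0$ are fixed, and all constants may depend on them. Let $L\ge1$ and $\epsilon_1,\epsilon_2\in(0,1]$. Working density ratios satisfy $0\le\omega\le L$.

**Assumption 1 (Regularity).** Eq (1) holds, $\mathrm w$ exists and is at most $L$, and $\mathbb E_sY^2\le L$ for $s=0,1$. The smallest eigenvalue of $\mathbb E_0\{(X^\top,Z^\top)^\top(X^\top,Z^\top)\}$ is at least $1/L$. The function $U$ has a root in
$$\Theta_L=\{\vartheta:\|\beta\|_1\le b,\ \|\theta\|_1\le L\}.$$

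**Assumption 2 (One correct nuisance model).** Either (i) $\omega=\mathrm w$ almost surely under $P_1$, or (ii) $Q$ is $\Lambda$-correct.

**Assumption 3 (Size of the nuisance errors).** With TV denoting total variation distance,
$$\|\omega-\mathrm w\|_{L_2(P_1)}\le L\epsilon_1,\qquad \|\mathrm{TV}(Q_W,G_W)\|_{L_2(P_1)}\le\epsilon_2.$$

Assumption 3 is vacuous when $\epsilon_1=\epsilon_2=1$, which is ordinary double robustness. Smaller values describe working models that are also approximately right in their remaining aspects.

Let $\mathcal U_L(\Lambda,\omega,Q)$ be the set of pairs $(P_0,P_1)$ satisfying Assumptions 1–3. The best risk attainable with $k$ imputation models is

$$R_L(k)=\inf_{\Lambda\text{ of size }k}\ \sup_{\omega,Q}\ \inf_{\widehat\beta}\ \sup_{\mathcal U_L(\Lambda,\omega,Q)}\mathbb E\|\widehat\beta-\beta_0\|_2.\tag{6}$$

A supremum over the empty set is zero. The estimator in (6) may use both samples, $\omega$, all of $Q$, and the constants of the model. The risk is nonincreasing in $k$ and nondecreasing in $L$. No constant in the risk bounds of Theorems 1–3 depends on $n,N,\epsilon_1$ or $\epsilon_2$.

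We begin with a fixed number of imputation models.

**Theorem 1.** *Let $k_g=\binom{p+r+1}{p}-1$ if $g$ is a polynomial of degree $r$, and let $k_g=\infty$ otherwise.*

*(a) If $k\ge k_g$, then $R_L(k)\le C_L(n^{-1/2}+N^{-1/2})$ for every $L$.*

*(b) If $k<k_g$, there are $L_0$ and $c_k>0$ such that $R_L(k)\ge c_k\epsilon_1\epsilon_2$ for all $L\ge L_0$.*

*(c) Let $\Lambda$ have size $k<k_g$, let $\epsilon_1=\epsilon_2=1$, let $L$ be large enough, and let $N$ be any function of $n$. There are $\omega$ and $Q$ with the following property. For every sequence of estimators $\widehat\beta_n$ and every $\lambda_n\to\infty$, there is a single pair in $\mathcal U_L(\Lambda,\omega,Q)$ under which $\lambda_n\|\widehat\beta_n-\beta_0\|_2$ is not bounded in probability.*

For linear regression $k_g=p(p+3)/2$, so the list of Zhao and Wang is as short as possible. By part (b), a shorter list does not even improve the order of the product bias. Part (c), a statement of the kind found in Ritov and Bickel (1990), also excludes pointwise $n^{1/2}$-consistency throughout the model.

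For nonpolynomial links, the next two theorems give the rate at which the obstruction disappears as $k$ grows. Put $m_k=(p!\,k)^{1/p}$.

**Theorem 2 (Logistic regression).** *For every $\delta\in(0,1)$ there are $L_0$ and $c>0$ such that, for all $k\ge0$ and $L\ge L_0$,*
$$R_L(k)\ge c\,\epsilon_1\epsilon_2\exp\{-(1+\delta)\tau(b)m_k\}.$$
*For every $\delta\in(0,1)$ and $L$ there is $C$ such that, for all $k\ge0$,*
$$R_L(k)\le C\left[n^{-1/2}+N^{-1/2}+\epsilon_1\epsilon_2\exp\{-(1-\delta)\tau(b)m_k\}\right].$$
*The upper bound is attained by $\widehat\vartheta_{\rm DR}$ with the largest summary $\Lambda_{V_m^b}$ of size at most $k$.*

**Theorem 3 (Poisson regression).** *For $k\ge p$, the statements of Theorem 2 hold for Poisson regression with $\tau(b)m_k$ replaced by $m_k\log m_k$ and $V_m^b$ replaced by $V_m$.*

Together these bounds locate the threshold for $n^{1/2}$-consistency.

**Corollary 1.** *Let $n\asymp N$ and $\epsilon_1\epsilon_2=n^{-\gamma}$, where $0\le\gamma<1/2$. For logistic and Poisson regression respectively, define*
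$$k_n^*=\frac1{p!}\left\{\frac{(1/2-\gamma)\log n}{\tau(b)}\right\}^p,\qquad k_n^*=\frac1{p!}\left\{\frac{(1/2-\gamma)\log n}{\log\log n}\right\}^p.$$
*If $\liminf k_n/k_n^*>1$, then $R_L(k_n)=O(n^{-1/2})$ for every $L$. If $\limsup k_n/k_n^*<1$, then for all large $L$ the sequence $n^{1/2}R_L(k_n)$ grows at least as fast as a positive power of $n$.*

The case $\gamma=0$ gives the last two rows of Table 1. More accurate working models reduce the constant but leave the order unchanged while $\gamma<1/2$. Nonlinear summaries do not improve on moments, even in the leading constant.

The largest ellipse with foci $\pm1$ inside the strip $|\mathrm{Im}\,\zeta|<\pi/b$ has logarithmic semi-axis sum $\operatorname{arsinh}(\pi/b)$. With untransformed powers, the upper-bound argument gives only this exponent in place of $\tau(b)$. As $b\to\infty$, we have $\tau(b)\sim\pi^2/(2b)$, which is larger by the factor $\pi/2$.

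## 4 Conclusion and discussion

A fixed list of imputation models supports $n^{1/2}$-consistent doubly robust estimation precisely when the analytic inverse link is a polynomial. For logistic and Poisson regression the list must grow, but only polylogarithmically, and Corollary 1 gives its asymptotic length.

Three restrictions matter. First, the lower bounds concern the working-model parameter (2). If a logistic model is known to be correct in the target, the source follows a logistic partially linear model with the same slope. That slope can be estimated doubly robustly with a first-moment model (Tan, 2019).

Second, the least favourable nuisance functions oscillate rapidly in $Z$. Sufficiently strong smoothness assumptions would allow them to be estimated nonparametrically, as in Chen et al. (2008).

Third, $\tau(b)$ is the sharp exponent when validity is required for every $L$, and in particular for every bounded range of the intercept. We do not determine the exponent for one fixed $L$. Unbounded covariates, growing dimensions and summaries chosen from the data are also outside our results.

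## Appendix A1: Technical proofs

The positive constants $c,C$ may change from line to line. Let $E_\rho$ be the open ellipse with foci $\pm1$ and semi-axis sum $\rho>1$.

We use the following classical facts (DeVore and Lorentz, 1993). For a univariate polynomial $P$ of degree at most $m\ge1$ and $1/2\le a\le1$, the inequalities of Markov, Chebyshev and Nikolskii state, in supremum norms, that

$$\|P'\|_{[-1,1]}\le m^2\|P\|_{[-1,1]},\qquad \|P\|_{[-1,1]}\le e^{m\operatorname{arcosh}(1/a)}\|P\|_{[-a,a]},\qquad \|P\|_{[-a,a]}\le Cm^2\int_{-a}^a|P|.\tag{A1}$$

The Chebyshev polynomials satisfy $|T_j|\le\rho^j$ on $E_\rho$. A function that is holomorphic and bounded by $M$ on $E_\rho^p$ has tensor Chebyshev coefficients bounded by $2^pM\rho^{-|\alpha|}$, where $\alpha$ is the multi-index.

### A1.1 A general upper bound

Let $V$ be a finite-dimensional space of continuous functions on $\mathcal X$ that contains the constants. Define
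$$d_L(V)=\sup_{\vartheta\in\Theta_L}\ \sup_w\ \max_{j\le p+q}\ \inf_{f\in V}\|\phi_j(\cdot,w;\vartheta)-f\|_\infty.$$

**Proposition 1.** *Under Assumptions 1–3 with $\Lambda=\Lambda_V$,*
$$\mathbb E\|\widehat\vartheta_{\rm DR}-\vartheta_0\|_2\le C_L\{n^{-1/2}+N^{-1/2}+\epsilon_1\epsilon_2d_L(V)\},$$
*where $C_L$ does not depend on $V$, $\omega$ or $Q$.*

*Proof.* By (1) and (5),
$$\mathbb E\widehat U(\vartheta)-U(\vartheta)=\mathbb E_1[(\omega-\mathrm w)(\psi_G-\psi_Q)].\tag{A2}$$
This is zero under Assumption 2(i). Under Assumption 2(ii), the measure $G_w-Q_w$ annihilates $V$. Each coordinate of $\psi_G-\psi_Q$ is then at most $2d_L(V)\mathrm{TV}(G_w,Q_w)$ in absolute value. By Cauchy–Schwarz, (A2) has norm at most $C\epsilon_1\epsilon_2d_L(V)$ on $\Theta_L$.

On a cube containing $\Theta_L$, the fundamental theorem of calculus in each coordinate gives
$$\sup|f|\le C\sum_{\alpha\in\{0,1\}^{p+q}}\int|\partial^\alpha f|.$$
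Each such derivative of $\widehat U-\mathbb E\widehat U$ is a sum of two centred averages. Before centring, their summands are bounded by $C(1+|Y|)$. Hence
$$\mathbb E\sup_{\Theta_L}\|\widehat U-\mathbb E\widehat U\|_2\le C(n^{-1/2}+N^{-1/2}).$$

On the convex set $\Theta_L$, the symmetric matrix $-\partial U$ has eigenvalues at least $L^{-1}\min_{|u|\le b+L}g'(u)>0$. Using the definition of $\widehat\vartheta_{\rm DR}$, we obtain
$$c\|\widehat\vartheta_{\rm DR}-\vartheta_0\|_2\le\|U(\widehat\vartheta_{\rm DR})\|_2\le2\sup_{\Theta_L}\|\widehat U-U\|_2.\qquad\square$$

The argument also covers working models fitted on an independent sample, with the fitted ratio kept in $[0,L]$. Suppose that they lie within $O_p(n^{-1/2})$ of $\omega$ and $Q$, in the two distances of Assumption 3. Conditionally on that sample, (A2) then changes by $O_p(n^{-1/2})$, and the other bounds are unaffected.

### A1.2 An inequality for holomorphic functions

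**Lemma 1.** *Let $f$ be holomorphic and bounded by $M$ within distance $\varrho$ of $[-1,1]$, and let $\delta>0$. There are $a\in[1/2,1)$ and $c>0$, depending only on $M,\varrho,\delta$, such that*
$$\int_{-a}^a|f|\ge c\,\|f'\|_{[-1,1]}^{1+\delta}.$$

*Proof.* Choose $\rho>1$ with $E_\rho$ inside the neighbourhood. Choose $a$ so that $\operatorname{arcosh}(1/a)<\{\delta/(1+\delta)\}\log\rho$. Write $I=\int_{-a}^a|f|$. We may assume $I>0$, since otherwise $f=0$.

On $[-1,1]$, the Chebyshev truncation $f_m$ satisfies $|f-f_m|\le C\rho^{-m}$ and $|f'-f_m'|\le Cm^2\rho^{-m}$. Applying (A1) to $f_m$ gives, for every $m\ge1$,
$$\|f'\|_{[-1,1]}\le Cm^4e^{m\operatorname{arcosh}(1/a)}(I+\rho^{-m})\le C\rho^{m\delta/(1+\delta)}(I+\rho^{-m}).$$
Take the least $m\ge1$ with $\rho^{-m}\le I$. Since $I\le2M$, we have $\rho^m\le C/I$. The right-hand side is then at most $CI^{1/(1+\delta)}$. $\square$

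### A1.3 A general lower bound

Fix $0<b'<b$ and $T>0$. Fix $y_0,y_1\in\mathcal Y$ with $y_0<g(-b-T)$ and $g(b+T)<y_1$. Put $B=\{(\beta,t):\|\beta\|_1\le b',\ |t|\le T\}$ and
$$F_j(\nu;\beta,t)=\int_{\mathcal X}x_j\{y_0-g(x^\top\beta+t)\}\nu(x)\,dx.$$
For a finite-dimensional space $V$ of continuous functions on $\mathcal X$, define
$$\Delta(V)=\min\left\{\sum_{j=1}^p\int_B|F_j(\nu;\beta,t)|\,d\beta\,dt:\ \nu\in V,\ \int_{\mathcal X}\nu=0,\ \|\nu\|_\infty=1\right\}.$$

**Proposition 2.** *For every $\delta>0$ there are $L_0$ and $c>0$, independent of $V,k,n,N,\epsilon_1,\epsilon_2$, such that*
$$R_L(k)\ge c\,\epsilon_1\epsilon_2\,\Delta(V)^{1+\delta}$$
*whenever $L\ge L_0$ and $\dim V\ge k+2$.*

*Proof.* Fix a summary $\Lambda$ of size $k$.

*Step 1: reference laws.* For $(\beta,t)\in B$, write $u=x^\top\beta+t$. Give $X$ the density $c_{\beta,t}/g'(u)$ on $\mathcal X$, where $c_{\beta,t}$ is the normalising constant. Given $X$, let $Y\in\{y_0,y_1\}$ have mean $g(u)$. Let $f_y$ be the resulting density of $X$ given $Y=y$.

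By compactness, $c_{\beta,t}$ and the two outcome probabilities are bounded above and away from zero, uniformly over $B$. Likewise $f_y\ge c_0>0$. Set $a=2^{p-1}c_0\le1/2$ and
$$A=\{w:y=y_0,\ |z_2|\le a\}.$$

Define $P^\circ$ as follows. Keep the law of $Y$. Let $Z_2,\ldots,Z_q$ be uniform on $[-1,1]$, independent of each other and of $Y$. Given $W=w$, let $X$ have density

- $2^{-p}$ if $w\in A$;
- $(f_{y_0}-a2^{-p})/(1-a)$ if $y=y_0$ and $w\notin A$;
- $f_{y_1}$ if $y=y_1$.

All three densities are at least $c_0/2$. The law of $(X,Y)$ is unchanged, and $P^\circ$ is invariant under a sign change of any $Z_l$ with $l\ge2$. Its estimating function $U^\circ$ therefore has the root $\vartheta^\circ=(\beta^\top,t,0,\ldots,0)^\top$.

The matrix $J=-\partial U^\circ(\vartheta^\circ)$ has eigenvalues bounded away from zero. Because the density of $X$ cancels the weight $g'(u)$, its blocks satisfy
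$$J_{\beta\beta}=(2^pc_{\beta,t}/3)I_p,\qquad J_{\beta\theta}=0.\tag{A3}$$

*Step 2: perturbations with equal summaries.* The space $\{\nu\in V:\int\nu=0\}$ has dimension at least $k+1$. By the Borsuk–Ulam theorem, a continuous map from its unit sphere to $\mathbb R^k$ takes equal values at some antipodal pair. Identifying laws with densities, each $w\in A$ therefore has a $\nu_w\in V$ with $\int\nu_w=0$, $\|\nu_w\|_\infty=1$ and
$$\Lambda\{2^{-p}(1+\epsilon_2\nu_w/2),w\}=\Lambda\{2^{-p}(1-\epsilon_2\nu_w/2),w\}.\tag{A4}$$

The difference of the two sides is measurable in $w$ and continuous on a compact sphere. Its nonempty zero sets thus admit a measurable selection (Aliprantis and Border, 2006, Chapter 18). This selection does not involve $(\beta,t)$.

By Fubini's theorem and the definition of $\Delta(V)$, there are $j\le p$ and $(\beta,t)\in B$ such that the uniform average of $|F_j(\nu_w;\beta,t)|$ over $A$ is at least $c\Delta(V)$. Fix them, and the corresponding $P^\circ$. Replace $\nu_w$ by $-\nu_w$ where necessary, so that $F_j(\nu_w;\beta,t)\ge0$. This preserves (A4).

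Take $\omega\equiv1$. Let $Q_w$ have density $2^{-p}(1+\epsilon_2\nu_w/2)$ on $A$, and let it be the conditional law under $P^\circ$ elsewhere.

*Step 3: displacement of the root.* Define
$$D(\vartheta)=2^{-p-1}\int_A\int_{\mathcal X}\phi(x,w;\vartheta)\nu_w(x)\,dx\,P^\circ(dw).$$
Both $U^\circ$ and $D$ extend holomorphically to a complex ball of fixed radius about $\vartheta^\circ$. They are bounded there by a constant independent of $V$, since $|\nu_w|\le1$.

Hence there is a constant $\eta_0\in(0,1/2]$ such that, for complex $|\eta|<2\eta_0$, the map
$$\vartheta\mapsto\vartheta+J^{-1}\{U^\circ(\vartheta)+\eta D(\vartheta)\}$$
is a contraction, with factor $1/2$, of a smaller fixed ball. Its fixed point $\vartheta(\eta)$ is holomorphic in $\eta$ and real for real $\eta$. It solves $U^\circ+\eta D=0$ and satisfies $\|\vartheta(\eta)-\vartheta^\circ\|_2\le C|\eta|$. Decrease $\eta_0$ so that $\|\beta(\eta)\|_1<b$ and $\|\theta(\eta)\|_1<T+1$.

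Since $\vartheta'(0)=J^{-1}D(\vartheta^\circ)$, Step 2 and (A3) give $\beta_j'(0)\ge c\Delta(V)$. The function
$$v\mapsto\frac{\beta_j(\eta_0\epsilon_1\epsilon_2v)-\beta_j(0)}{\epsilon_1\epsilon_2}$$
is holomorphic and bounded by $C$ on $|v|<2$. By Lemma 1, there is a real $\eta^*$ with $|\eta^*|\le\eta_0\epsilon_1\epsilon_2$ and
$$|\beta_j(\eta^*)-\beta_j(0)|\ge c\,\epsilon_1\epsilon_2\Delta(V)^{1+\delta}.\tag{A5}$$

*Step 4: random alternatives.* Partition $A$ into $2M$ sets $A_1^\pm,\ldots,A_M^\pm$ of equal $P^\circ$-measure. Let $\chi_1,\ldots,\chi_M$ be independent uniform signs. Put $\sigma=\pm\chi_l$ on $A_l^\pm$ and $\sigma=0$ off $A$. For $\eta\in\{0,\eta^*\}$, define a pair of laws as follows.

- The source law of $W$ is its law under $P^\circ$.
- The density ratio is $\mathrm w=1+\eta\sigma/\epsilon_2$.
- On $A$, the law $G_w$ has density $2^{-p}\{1+\epsilon_2\sigma(w)\nu_w/2\}$. Elsewhere $G_w=Q_w$.

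The density ratio integrates to one, and $|\mathrm w-1|\le\epsilon_1/2$. Also $\mathrm{TV}(G_w,Q_w)\le\epsilon_2/2$, and $Q$ is $\Lambda$-correct by (A4). Thus Assumptions 2 and 3 hold.

Since $\sigma^2=1$ on $A$, the density of the target law relative to $P^\circ$ there is
$$1+\eta\nu_w(x)/2+\sigma(w)\{\eta/\epsilon_2+\epsilon_2\nu_w(x)/2\}.$$
At $\vartheta(\eta)$, the target estimating function is therefore
$$U^\circ+\eta D+\sum_{l=1}^M\chi_lH_l=\sum_{l=1}^M\chi_lH_l,$$
with deterministic vectors $H_l$ of norm at most $C/M$. It tends to zero in probability as $M\to\infty$.

The target density is at least one quarter of that of $P^\circ$. The target estimating function is thus the gradient of a function that is uniformly strongly concave on a fixed ball about $\vartheta(\eta)$. With probability tending to one it has a root, and this root converges in probability to $\vartheta(\eta)$. For a sufficiently large constant $L_0$, the pair consequently belongs to $\mathcal U_{L_0}(\Lambda,\omega,Q)$ with probability tending to one.

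*Step 5: indistinguishability.* Let $\mathbb P^\circ$ be the law of the data when both populations are $P^\circ$. Relative to it, the likelihood of the data in Step 4 has the form
$$\prod_{i:W_i\in A}(1+\chi_{l(i)}h_i).$$
Here $W_i\in A_{l(i)}^+\cup A_{l(i)}^-$, and $h_i$ does not depend on the signs.

The average of this product over the signs is one unless two observations have the same index $l(i)$. Each of the two mixtures is therefore within $\binom{n+N}{2}/M$ of $\mathbb P^\circ$ in total variation.

Consider an estimator with maximal risk $R$ over $\mathcal U_L(\Lambda,\omega,Q)$. We may clip $\widehat\beta_j$ to $[-b,b]$. The working models do not depend on $M$, so we can let $M\to\infty$ with the estimator and the sample sizes fixed. This gives
$$\mathbb E^\circ|\widehat\beta_j-\beta_j(\eta)|\le R\qquad\text{for }\eta=0\text{ and }\eta=\eta^*.$$
The triangle inequality and (A5) complete the proof. $\square$

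### A1.4 Proof of Theorem 1

*Part (a).* If $g$ has degree $r$, then $d_L(V_{r+1})=0$ and $\dim V_{r+1}=k_g+1$. Apply Proposition 1.

*Part (b).* Take $b'=b/2$ and $T=1$. We show that $\Delta(V_m)>0$ whenever $m\ge2$ and $g^{(m-1)}$ is not identically zero.

Suppose that $\nu\in V_m$, that $\int\nu=0$, and that every $F_j(\nu;\cdot)$ vanishes on $B$. For $|\alpha|\le m-1$, apply $\partial_\beta^\alpha\partial_t^{m-1-|\alpha|}$ at $\beta=0$ to obtain
$$g^{(m-1)}(t)\int_{\mathcal X}x_jx^\alpha\nu(x)\,dx=0,\qquad |t|<1.$$
By analyticity, the first factor is nonzero for some such $t$. Thus $\nu$ is orthogonal to all of $V_m$, so $\nu=0$. Compactness of the unit sphere gives $\Delta(V_m)>0$.

Now apply Proposition 2, with $m=r+1$ in the polynomial case and $m=k+2$ otherwise.

*Part (c).* Use Steps 1 and 2 of Proposition 2, with the space from part (b) and $\epsilon_2=1$. For some $c_1>0$, the set $\{w\in A:F_j(\nu_w;\beta,t)\ge c_1\}$ has positive measure. Let $A'$ be a subset of small positive measure. Reset $\nu_w=0$ off $A'$, and redefine $Q$ accordingly.

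Let $\mathcal S$ consist of the pairs $(\sigma,h)$ of measurable functions on $A'$ with $\sigma\in\{-1,1\}$, $|h|\le1/2$ and $\int h\,dP^\circ=0$. It is complete in the $L_1$ metric. To each point associate the pair of laws with the source law of $W$ as before, density ratio $1+h$ on $A'$, and conditional density $2^{-p}(1+\sigma\nu_w/2)$ on $A'$. Off $A'$, both laws agree with $P^\circ$.

Near $\vartheta^\circ$, each target estimating function and its derivative are within $CP^\circ(A')$ of $U^\circ$ and $\partial U^\circ$. For small $A'$, all these pairs therefore lie in $\mathcal U_L(\Lambda,\omega,Q)$. Their roots depend continuously on $(\sigma,h)$. For each $n$, so does the law of the data in total variation.

Suppose that $\lambda_n\|\widehat\beta_n-\beta_0\|_2$ is bounded in probability at every point of $\mathcal S$. For positive integers $\ell$, the sets
$$\mathcal S_\ell=\{(\sigma,h):\Pr(\lambda_n\|\widehat\beta_n-\beta_0\|_2>\ell)\le1/4\text{ for all }n\}$$
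are closed and cover $\mathcal S$. By Baire's theorem, some $\mathcal S_\ell$ contains an open ball.

That ball contains a point $(\sigma_0,h_0)$ with $h_0=0$ on a set $A''\subset A'$ of positive measure. To find one, shrink $h$ slightly towards zero, set it to zero on a tiny set, and recentre it on the rest of $A'$. After decreasing $A''$, every element of $\mathcal S$ that agrees with $(\sigma_0,h_0)$ off $A''$ lies in the ball.

Carry out Steps 4 and 5 on $A''$, with $h=\eta\sigma$ there and $\eta\in\{0,1/2\}$. For each $n$, the two mixtures converge in total variation to a common law. The roots converge in probability to the roots $\bar\vartheta(\eta)$ of $\bar U+\eta\bar D$. Here $\bar D$ is $D$ with $A$ replaced by $A''$. The function $\bar U$ is the estimating function of $(\sigma_0,h_0)$ with the conditional density made uniform on $A''$.

For $0\le\eta\le1/2$, the root and the Jacobian of $\bar U+\eta\bar D$ are within $CP^\circ(A')$ of $\vartheta^\circ$ and $-J$. Also, $\bar D$ and its derivative are bounded by $CP^\circ(A'')$. Implicit differentiation and (A3) give
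$$\bar\beta_j'(\eta)\ge\{cc_1-CP^\circ(A')\}P^\circ(A'')>0,$$
provided $A'$ was chosen small enough. Thus $d=\bar\beta_j(1/2)-\bar\beta_j(0)$ is positive.

Choose $n$ with $\ell/\lambda_n<d/3$. The common limit law then gives probability at least $3/4$ to each of the events
$$|\widehat\beta_{n,j}-\bar\beta_j(\eta)|\le d/3,\qquad\eta\in\{0,1/2\}.$$
These events are disjoint, which is a contradiction. $\square$

### A1.5 Proof of Theorem 2

Let $\Sigma_b=\{\zeta\in\mathbb C:|\mathrm{Im}\,\zeta|<\pi/b\}$. The map $\zeta\mapsto\tanh(b\zeta/4)$ takes $\Sigma_b$ conformally onto the unit disc. Schwarz's map
$$v\mapsto\sqrt\kappa\,\operatorname{sn}\{2K(\kappa)\arcsin(v)/\pi;\kappa\}$$
takes $E_{\exp\tau(b)}$ conformally onto the unit disc (Nehari, 1952, Chapter VI). Both maps send $[-1,1]$ onto $[-\sqrt\kappa,\sqrt\kappa]$. Hence $\Gamma_b$ extends to a conformal bijection from $\Sigma_b$ onto $E_{\exp\tau(b)}$ that preserves $[-1,1]$.

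We also use that the largest $m$ with $\binom{m+p}{p}\le k+1$, and the least $m$ with $\binom{m+p}{p}\ge k+2$, both equal $m_k+O(1)$.

*Upper bound.* Fix $1<\rho<e^{\tau(b)}$. The set $\Gamma_b^{-1}(E_\rho)$ is relatively compact in $\Sigma_b$. If every $\zeta_j$ lies in this set and $\|\beta\|_1\le b$, then
$$|\mathrm{Im}(\zeta^\top\beta+z^\top\theta)|\le\pi-c.$$
The logistic function is holomorphic and bounded on that strip.

As a function of the transformed covariates, each $\phi_j$ is therefore holomorphic and bounded by $C$ on $E_\rho^p$. Truncating its Chebyshev series gives
$$d_L(V_m^b)\le C\sum_{|\alpha|>m}\rho^{-|\alpha|}\le C(m+1)^{p-1}\rho^{-m}.$$
Take $\rho$ close to $e^{\tau(b)}$ and apply Proposition 1.

*Lower bound.* Take $y_0=0$, $y_1=1$, $0<b_1<b'<b$ and $\delta_1>0$. Let $m\ge1$ and $\nu\in V_m^{b_1}$, with $\|\nu\|_\infty=1$ on $\mathcal X$.

*Step 1: size of $\nu$.* By Markov's inequality and the smoothness of $\Gamma_{b_1}$, the function $\nu$ has Lipschitz constant at most $Cm^2$. Thus $|\nu|\ge1/2$ on a subcube of $\mathcal X$ of side $cm^{-2}$. On a cube of side $\ell$, the integral of $x_1^2$ is at least $\ell^{p+2}/12$. It follows that
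$$\int_{\mathcal X}x_1^2\nu(x)^2\,dx\ge cm^{-2p-4}.\tag{A6}$$

In the transformed variables, the Chebyshev coefficients of $\nu$ are at most $2^p$. Hence $\nu$ extends holomorphically to $\Sigma_{b_1}^p$, where $|\nu|\le Cm^pe^{\tau(b_1)m}$.

*Step 2: Fourier representation.* Put $f(x)=x_1\nu(x)\exp(-\sum_jx_j^2)$ on $\mathbb R^p$, and write $f(x)=\int\widehat f(\xi)e^{i\xi^\top x}\,d\xi$. Shifting each contour of integration towards the appropriate edge of the strip gives
$$|\widehat f(\xi)|\le Cm^pe^{\tau(b_1)m}e^{-\pi\|\xi\|_1/b_1}.$$
Define
$$\Phi(\zeta)=\int_{\mathcal X}x_1\nu(x)e^{x^\top\zeta}\,dx.\tag{A7}$$
Then $\int_{\mathcal X}x_1\nu f=\int\widehat f(\xi)\Phi(i\xi)\,d\xi$. By (A6), the left side is at least $cm^{-2p-4}$. Therefore
$$\int_{\mathbb R^p}e^{-\pi\|\xi\|_1/b_1}|\Phi(i\xi)|\,d\xi\ge cm^{-3p-4}e^{-\tau(b_1)m}.\tag{A8}$$

*Step 3: passage to logistic scores.* For $s>0$, the logistic density satisfies
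$$\int_{\mathbb R}g'(u)e^{-isu}\,du=\frac{\pi s}{\sinh\pi s}\ge e^{-\pi s}.$$
Consequently,
$$-\int_{\mathbb R}e^{-ist}\,\partial_tF_1(\nu;\beta,t)\,dt=\frac{\pi s}{\sinh\pi s}\,\Phi(is\beta).$$
Put
$$H(\beta)=\int_{\mathbb R}|\partial_tF_1(\nu;\beta,t)|\,dt,\qquad\bar H=\int_{\|\beta\|_1\le b'}H(\beta)\,d\beta.$$
We obtain $|\Phi(is\beta)|\le e^{\pi s}H(\beta)$, and so
$$\int_{\|\xi\|_1\le sb'}|\Phi(i\xi)|\,d\xi\le s^pe^{\pi s}\bar H.$$

Split the integral in (A8) into the shells $(s-1)b'\le\|\xi\|_1<sb'$, for $s=1,2,\ldots$. It is at most
$$\bar H\sum_{s\ge1}s^p\exp\{\pi s-\pi(s-1)b'/b_1\}.$$
The series converges because $b'>b_1$. Hence
$$\bar H\ge cm^{-3p-4}e^{-\tau(b_1)m}.\tag{A9}$$

*Step 4: restriction to bounded intercepts.* In the variable $v=2g(t)-1\in(-1,1)$,
$$g(x^\top\beta+t)=\frac{(1+v)e^{x^\top\beta}}{1-v+(1+v)e^{x^\top\beta}}.$$
The denominator is at least $2e^{-b}$ on $[-1,1]$, and its slope in $v$ is at most $e^b$ in absolute value. Thus $F_1$, as a function of $v$, is holomorphic within distance $e^{-2b}$ of $[-1,1]$. It is bounded there by a constant depending only on $b$ and $p$.

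Apply Lemma 1 with $\delta_1$, and define $T$ by $2g(T)-1=a$. This $T$ is independent of $m$, $\nu$ and $\beta$. Since $dv/dt\le1$ and $H(\beta)\le2\max_{|v|\le1}|\partial_vF_1|$,
$$\int_{-T}^T|F_1(\nu;\beta,t)|\,dt\ge cH(\beta)^{1+\delta_1}.$$
Integrating over $\beta$, and using Jensen's inequality and (A9), gives
$$\Delta(V_m^{b_1})\ge c\{m^{-3p-4}e^{-\tau(b_1)m}\}^{1+\delta_1}.$$

Take the least $m$ with $\binom{m+p}{p}\ge k+2$. For $L\ge L_0$, Proposition 2 yields
$$R_L(k)\ge c\,\epsilon_1\epsilon_2\{m^{-3p-4}e^{-\tau(b_1)m}\}^{(1+\delta_1)^2}.$$
Since $\tau$ is continuous, we can choose $b_1$ and $\delta_1$ so that $(1+\delta_1)^2\tau(b_1)<(1+\delta)\tau(b)$. The strict inequality absorbs the power of $m$, and the lower bound follows. $\square$

### A1.6 Proofs of Theorem 3 and Corollary 1

*Upper bound in Theorem 3.* For $m\ge1$, the terms $yx_j$ and $yz_l$ belong to $V_m$ as functions of $x$. Expanding $e^{x^\top\beta}$ to degree $m-1$ gives
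$$d_L(V_m)\le e^{L+b}b^m/m!.$$
Apply Proposition 1 and Stirling's formula.

*Lower bound in Theorem 3.* Take $y_0=0$, $b'=b/2$, $T=1$ and an integer $y_1>e^{b+1}$. For $\nu\in V_m$ with $\|\nu\|_\infty=1$, we have $F_1(\nu;\beta,t)=-e^t\Phi(\beta)$, with $\Phi$ as in (A7). Inequality (A6) holds by the same argument as before.

We need one more fact about polynomials. For a polynomial of degree at most $d\ge1$ in $p$ variables, the sum of the absolute monomial coefficients is at most $C^d$ times its $L_1$ norm on a fixed cube centred at zero. This follows by expanding in products of Legendre polynomials, which are bounded by one on the cube and whose coefficient sums grow at most exponentially in the degree.

Write $x_1\nu=\sum_{|\alpha|\le m+1}c_\alpha x^\alpha$. Then $\sum|c_\alpha|\le C^m$ and
$$\int_{\mathcal X}x_1^2\nu^2=\sum_\alpha c_\alpha\,\partial^\alpha\Phi(0).$$
By (A6), some $\alpha$ with $|\alpha|\le m+1$ has $|\partial^\alpha\Phi(0)|\ge C^{-m}$.

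The Taylor polynomial of $\Phi$ of degree $2m$ thus has a coefficient of size at least $C^{-m}/(m+1)!$. Its $L_1$ norm on $[-b'/p,b'/p]^p$ obeys a lower bound of the same form. On that cube it differs from $\Phi$ by at most $C^m/(2m+1)!$, which is negligible in comparison. For all $m$ beyond a constant $m_0$, it follows that
$$\Delta(V_m)\ge C^{-m}/(m+1)!.$$
Apply Proposition 2, with $\delta/2$ in place of $\delta$ and with the least $m\ge m_0$ such that $\binom{m+p}{p}\ge k+2$. Stirling's formula gives the stated bound. $\square$

*Corollary 1.* Let $k\sim\lambda^pk_n^*$ for a constant $\lambda>0$. In the logistic case $\tau(b)m_k$, and in the Poisson case $m_k\log m_k$, is asymptotic to $\lambda(1/2-\gamma)\log n$.

If $\lambda>1$, choose $\delta$ with $(1-\delta)\lambda>1$. The bias term in the upper bound is then $o(n^{-1/2})$. If $\lambda<1$, choose $\delta$ with $(1+\delta)\lambda<1$. The lower bound then exceeds $n^{-1/2+c}$ for some $c>0$ and all large $n$. Monotonicity of $R_L(k)$ in $k$ completes the proof. $\square$

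## References

Aliprantis, C. D. and Border, K. C. (2006). *Infinite Dimensional Analysis*, 3rd edition. Springer.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bandtlow, O. F. and Nivoche, S. (2022). New solution of a problem of Kolmogorov on width asymptotics in holomorphic function spaces. *Journal of the European Mathematical Society*. arXiv:1906.00918.

Chen, X., Hong, H. and Tarozzi, A. (2008). Semiparametric efficiency in GMM models with auxiliary data. *Annals of Statistics* 36, 808–843.

DeVore, R. A., Howard, R. and Micchelli, C. (1989). Optimal nonlinear approximation. *Manuscripta Mathematica* 63, 469–478.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Hale, N. and Trefethen, L. N. (2008). New quadrature formulas from conformal maps. *SIAM Journal on Numerical Analysis* 46, 930–948.

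Huggins, J. H., Adams, R. P. and Broderick, T. (2017). PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. arXiv:1709.09216.

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Kallus, N., Mao, X. and Uehara, M. (2024). Localized debiased machine learning: efficient inference on quantile treatment effects and beyond. *Journal of Machine Learning Research* 25.

Nehari, Z. (1952). *Conformal Mapping*. McGraw-Hill.

Ray Choudhury, J., Verchand, K. A., Samworth, R. J. and Pananjady, A. (2026). Assumption-lean logistic regression with missing covariates. arXiv:2610.07292.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Annals of Statistics* 18, 925–938.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16, 285–319.

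Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* 89, 846–866.

Robins, J. M., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3, 1305–1321.

Tan, Z. (2019). On doubly robust estimation for logistic partially linear models. *Statistics & Probability Letters* 155, 108577.

Zhao, H. and Deng, K. (2026). Doubly robust target inference for generalized linear regression with completely missing covariates. arXiv:2609.24086.

Zhao, H. and Wang, T. (2026). Augmented transfer regression learning for completely missing covariates. arXiv:2605.04469.
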